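# Minimax Rates for Laplace Transform Based Learning of Markov Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of the infinitesimal generator carries the time scales and slow modes of a Markov process. Kostic et al. (2025) estimate it from $n$ equally spaced states by Laplace transform reduced rank regression (LaRRR). Up to logarithms, their rate is $n^{-\alpha/(3\alpha+2\beta)}$, where $\alpha\in[1,2]$ measures regularity and $\beta\in(0,1]$ the spectral decay of the kernel. Under the same hypotheses, we prove that the same estimator has exponent $\min\{1/3,\alpha/(2\alpha+2\beta+1)\}$, which is strictly larger for every $\alpha>1$. Our bound holds for all ranks at once and needs no singular value gap. A second estimator, which combines several shifts of the resolvent, has exponent $\alpha/(\alpha+4)$. Lower bounds show that the larger of our two exponents is minimax optimal for every $(\alpha,\beta)$.

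## 1 Introduction

Relaxation times and metastable states of a Markov process are read from the spectrum of its infinitesimal generator (IG). In molecular dynamics and elsewhere, one often has to recover this spectrum from a single trajectory recorded at a small time-lag.

Kostic et al. (2025) approach the problem through the resolvent of the IG, which is the Laplace transform of the semigroup. They discretize the transform, regress it in a reproducing kernel Hilbert space (RKHS), and bound the error in operator norm. Their analysis counts a trajectory of duration $T$ as roughly $T$ independent observations. We show that this count is pessimistic, and we determine the best possible accuracy.

**Related work.** Sharp rates for transfer operators at a fixed lag are due to Li et al. (2022) and Kostic et al. (2023). Kostic et al. (2024) learn self-adjoint generators from independent samples, given partial knowledge of the dynamics. For the fully data-driven problem, the best guarantee we know is Theorem 6.2 of Kostic et al. (2025). Kostic, Lounici and Pontil (2026) extend that estimator to general Toeplitz filters and prove consistency. Kachaiev et al. (2026a,b) study kernel regression along discrete-time trajectories and recover the rates known for independent data.

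Continuous-time data are known to allow faster rates for invariant densities (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007). Closest to our variance bound is Mou (2025). He analyzes temporal difference estimation of one value function of a uniformly elliptic diffusion in a finite basis, and finds a variance term that grows sublinearly in the basis size. We assume no ellipticity and estimate the whole operator. Our second estimator uses multi-step temporal difference equations (Sutton, 1988; Duan and Wainwright, 2022), imposed at all dyadic time scales together.

**Contributions.** We prove a faster, gap-free rate for LaRRR (Theorem 6.1). We construct an estimator whose rate is faster still when $\alpha+2\beta>3$ (Theorem 6.2). We give lower bounds with matching exponents (Theorem 6.3). Finally, we carry the LaRRR rate over to eigenvalues and eigenfunctions of non-normal generators (Theorem 6.4).

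## 2 Background

**Markov theory.** Let $(X_t)_{t\ge0}$ be a stationary Markov process on $\mathcal X$ with invariant law $\pi$. We assume that the transfer operators $A_tf=\mathbb E[f(X_t)\mid X_0=\cdot]$ form a strongly continuous semigroup on $L^2_\pi$, with generator $L$. Paths need not be continuous. The generator is *sectorial* with angle $\theta\in[0,\pi/2)$ if
$$|\Im\langle Lf,f\rangle|\le-\tan\theta\;\Re\langle Lf,f\rangle,\qquad f\in\operatorname{dom}L.$$
It has *gap* $w_\star>0$ if $\Re\langle Lf,f\rangle\le-w_\star\|f\|^2$ for centered $f\in\operatorname{dom}L$. Then $\|A_tf\|\le e^{-w_\star t}\|f\|$ for all centered $f$.

**Resolvent operator.** We fix a shift $\mu>0$ and write
$$R=(\mu-L)^{-1}=\int_0^\infty e^{-\mu t}A_t\,dt .$$
An eigenvalue $\nu$ of $R$ corresponds to the eigenvalue $\mu-1/\nu$ of $L$.

| Aspect | Kostic et al. (2025) | LaRRR, Thm. 6.1 | Multi-shift, Thm. 6.2 |
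|---|---|---|---|
| Exponent of $1/n$ | $\frac{\alpha}{3\alpha+2\beta}$ | $\frac13\wedge\frac{\alpha}{2\alpha+2\beta+1}$ | $\frac{\alpha}{\alpha+4}$, for $\alpha>1$ |
| Value at $(\alpha,\beta)=(2,1)$ | $1/4$ | $2/7$ | $1/3$ |
| Logarithm of $n$ | always | if $\alpha=1+2\beta$ | if $\alpha=2$ |
| Singular value gap | needed | not needed | not needed |
| Exponent is optimal when | $\alpha=1$ | $\alpha+2\beta\le3$ | $\alpha+2\beta\ge3$ |

*Table 1. Operator norm rates at the best time-lag, apart from the rank bias.*

## 3 Problem formulation

Let $\mathcal H$ be a separable RKHS with measurable feature map $\phi$, and let $S:\mathcal H\to L^2_\pi$ be the injection. Put $C=S^*S$, $C_\gamma=C+\gamma I$ and $H_\mu=S^*RS$. We write $(f\otimes g)h=\langle g,h\rangle f$, and $\sigma_j$ for singular values.

We observe $x_i=X_{i\Delta}$ for $0\le i<n$, where $\Delta\in(0,1]$, and set $T=n\Delta$. The error of an estimator $\widehat G:\mathcal H\to\mathcal H$ is
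$$\mathcal E(\widehat G)=\|RS-S\widehat G\|_{\mathcal H\to L^2_\pi}.$$

## 4 Approach and main results

The usual variance of ridge regression is governed by $\operatorname{tr}(C_\gamma^{-1}C)\lesssim\gamma^{-\beta}$. Along a trajectory, a feature that decorrelates quickly is effectively sampled many times per unit of time. We show that the relevant quantity is instead $\operatorname{tr}(C_\gamma^{-1}H_\mu)$. The regularity assumption, previously used for the bias, makes this trace smaller too. The resulting rate is $\Delta+\rho(T)$, where
$$\rho(t)=\begin{cases}t^{-\alpha/(\alpha+1+2\beta)},&\alpha<1+2\beta,\\ \sqrt{\ln t/t},&\alpha=1+2\beta,\\ t^{-1/2},&\alpha>1+2\beta.\end{cases}$$

A further gain comes from testing a candidate resolvent on short time scales, where the noise is small. This gives the rate $\Delta+T^{-\alpha/4}$ for $1<\alpha<2$, whatever the value of $\beta$.

Put $\rho_\star(t)=\min\{\rho(t),t^{-\alpha/4}\}$. Over the class of problems defined in Section 6, with $\theta>0$, we obtain
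$$\text{minimax error}\ \asymp\ \Delta+\rho_\star(n\Delta).\tag{1}$$
The only exception is the segment $\alpha=2$, $\beta\ge1/2$, where our bounds differ by at most a factor $\ln T$. Balancing the two terms in $\Delta$ gives the exponents of Table 1.

## 5 Learning algorithms

**LaRRR** (Kostic et al., 2025). Let $q=e^{-\mu\Delta}$. Take the trapezoid weights $w_j=\Delta q^j$ for $0<j<\ell$ and $w_j=\Delta q^j/2$ for $j\in\{0,\ell\}$. Define
$$\widehat C=\frac1n\sum_{i<n}\phi(x_i)\otimes\phi(x_i),\qquad \widehat H=\sum_{j=0}^{\ell}\frac{w_j}{n-j}\sum_{i<n-j}\phi(x_i)\otimes\phi(x_{i+j}).$$
The estimator is $\widehat G_r=\widehat C_\gamma^{-1/2}[\![\widehat C_\gamma^{-1/2}\widehat H]\!]_r$, where $[\![\cdot]\!]_r$ is the rank-$r$ truncated SVD. We write $\widehat\sigma_j=\sigma_j(\widehat C_\gamma^{-1/2}\widehat H)$.

**Multi-shift estimator.** Throughout the paper, $a=(\alpha-1)/2$. Suppose $a>0$ and choose an integer $K\ge1$.

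1. For $1\le k\le K$, set $\tau_k=2^{k-K}$ and $\gamma_k=\tau_k^{1/a}$. Set $\gamma=\gamma_1$.
2. Set $\Phi_0=1$, $\ \Phi_k(z)=\prod_{i\le k}\big(1+\tau_i(1-z)/\Delta\big)^{-1}$ and $\Psi_k=\Phi_{k-1}-\Phi_k$.
3. With $\ell=\lfloor n/2\rfloor$, form $\widehat\Gamma_j=\ell^{-1}\sum_{i<\ell}\phi(x_i)\otimes\phi(x_{i+j})$. For a power series $F=\sum_jf_jz^j$, put $\widehat\Gamma[F]=\sum_{j\le\ell}f_jq^j\widehat\Gamma_j$.
4. Return a minimizer $\widehat G_{\rm ms}$ of the following sum of operator norms:
$$\mathcal J(G')=\gamma\|\widehat C_\gamma^{-1/2}G'\|+\sum_{k=1}^K\Big\|\widehat C_{\gamma_k}^{-1/2}\Big(\widehat\Gamma[\Psi_k]\big(G'+\tfrac\Delta2I\big)-\tau_k\widehat\Gamma[\Phi_k]\Big)\Big\|.$$

Compressing $G'$ to the span of the $\phi(x_i)$ does not increase $\mathcal J$. Step 4 is therefore a finite-dimensional coercive convex problem. We take its solution of least Hilbert–Schmidt norm.

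## 6 Statistical learning guarantees

We use the hypotheses of Kostic et al. (2025, Theorem 6.2), without their singular value gap and without their condition on mixing coefficients.

- **(SG)** $L$ is sectorial with angle $\theta$ and has gap $w_\star$.
- **(BK)** $\|\phi\|^2\le c_{\mathcal H}$ holds $\pi$-a.e., and $S$ has dense range.
- **(RC)** $H_\mu H_\mu^*\preceq(c_\alpha/\mu)^2C^{1+\alpha}$, with $\alpha\in[1,2]$.
- **(SD)** $\lambda_j(C)\le c_\beta j^{-1/\beta}$ for all $j$, with $\beta\in(0,1]$.

The constants $c,c_0,c_1,T_0$ depend only on $\mu$ and the parameters in these assumptions. The value of $c$ may change from line to line. For $\delta\in(0,1)$, put $p=\ln(9/\delta)$ and $\bar T=T/p^3$.

**Theorem 6.1.** *Assume (SG), (BK), (RC), (SD) and $\bar T\ge e$. Let $\varepsilon=\Delta+\rho(\bar T)$. There are $c_0>1$ and $c$ with the following property. If*
$$c_0\varepsilon^{2/\alpha}\le\gamma\le1,\qquad \frac{\ln(1/\varepsilon)}{\mu\Delta}\le\ell\le\frac n2,$$
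*then with probability at least $1-\delta$, simultaneously for all $r\le n$,*
$$\mathcal E(\widehat G_r)\le\sigma_{r+1}(RS)+c\gamma^{\alpha/2},\qquad|\widehat\sigma_{r+1}-\sigma_{r+1}(RS)|\le c\gamma^{\alpha/2}.$$
*In particular, the smallest admissible $\gamma$ gives $\mathcal E(\widehat G_r)\le\sigma_{r+1}(RS)+c\,(\Delta+\rho(\bar T))$.*

No operator of rank $r$ has error below $\sigma_{r+1}(RS)$. This term is at most $cr^{-\alpha/(2\beta)}$, so it is absorbed once $r\ge\gamma^{-\beta}$.

*Proof sketch.* The noise is a time integral of the whitened feature against a second factor. A maximal inequality bounds running integrals of the whitened feature through $\operatorname{tr}(C_\gamma^{-1}H_\mu)$. The second factor is a process of bounded variation plus a locally bounded martingale, so summation by parts preserves this bound. The full proof is in Appendices C.1 and C.2. $\square$

**Theorem 6.2.** *Assume (SG), (BK) and (RC) with $\alpha>1$. There are $c_0>1$ and $c$ with the following property. Suppose $c_0(\Delta^{2/\alpha}+\bar T^{-1/2})\le1$, and let $K$ be the largest integer for which $\gamma\ge c_0(\Delta^{2/\alpha}+\bar T^{-1/2})$. Then with probability at least $1-\delta$,*
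$$\mathcal E(\widehat G_{\rm ms})\le c\begin{cases}\Delta+\bar T^{-\alpha/4},&\alpha<2,\\ \Delta+\bar T^{-1/2}\ln\bar T,&\alpha=2.\end{cases}$$

The next result shows that the two theorems together are sharp.

**Theorem 6.3.** *There is a fixed bounded kernel on a countable set with the following property. Fix $\alpha,\beta,\mu,w_\star$ and $\theta>0$, and let $c_{\mathcal H},c_\alpha,c_\beta$ be large enough in terms of these. Let $\mathcal P$ be the class of processes satisfying the four assumptions. For all $\Delta\le1$ and $T\ge T_0$,*
$$\inf_{\widehat G}\ \sup_{\mathcal P}\ \mathbb P\big\{\mathcal E(\widehat G)\ge c\,(\Delta+\rho_\star(T))\big\}\ge\frac17,$$
*where $c>0$ and the infimum is over all estimators. For $\theta=0$, the same holds with $\Delta/\ln n$ in place of $\Delta$.*

We now turn to the spectrum.

**Theorem 6.4.** *In the setting of Theorem 6.1, let $\alpha>1$. Let $\lambda$ be an isolated, algebraically simple eigenvalue of $L$ with unit eigenfunction $f$. There are constants $e_0,c_\lambda>0$ and a disc around $1/(\mu-\lambda)$, depending also on the process, the kernel and $\lambda$, such that the following holds with probability at least $1-\delta$.*

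*For every $r$ with $e_r:=\sigma_{r+1}(RS)+\gamma^{\alpha/2}\le e_0$, the operator $\widehat G_r$ has exactly one eigenvalue $\widehat\nu$ in the disc. With a suitably scaled eigenvector $\widehat h$,*
$$|(\mu-1/\widehat\nu)-\lambda|+\|S\widehat h-f\|_{L^2_\pi}\le c_\lambda e_r .$$

**Comparison to other approaches.** The exponent in Theorem 6.1 exceeds $\alpha/(3\alpha+2\beta)$ whenever $\alpha>1$. At $\alpha=1$ we remove the logarithms of $n$, and Theorem 6.3 rules out any further gain.

The case $\alpha>1$ is the natural one for diffusions. Take a smooth uniformly elliptic diffusion on the $d$-dimensional torus, with the Sobolev kernel of order $s>d/2$, $s\ge2$. Elliptic regularity gives $\alpha=1+2/s$, and $\beta=d/(2s)$. For $d\ge3$, the LaRRR exponent improves from $\frac{s+2}{3s+6+d}$ to $\frac{s+2}{3s+4+d}$, a saving of two dimensions. For $d\le2$ it becomes $1/3$.

Table 1 and the informal Section 4 of Kostic et al. (2025) display rates that are faster than the one in their Theorem 6.2. By Theorem 6.3, at a fixed shift these cannot hold uniformly over the class wherever they are faster than (1).

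Their spectral theorem concerns normal generators and bounds the *squared* eigenfunction error. For $\alpha>1$, Theorem 6.4 bounds the error itself and allows the rank to grow freely, although its constants are not explicit.

## 7 Conclusion

We have found the minimax exponent for learning the resolvent from an equally spaced trajectory. LaRRR attains it when $\alpha+2\beta\le3$, and the more expensive multi-shift estimator attains it otherwise.

Logarithmic gaps remain for $\alpha=2$, $\beta\ge1/2$, and in the time-lag term for $\theta=0$. The lower bounds use jump processes, so smaller classes such as elliptic diffusions may admit faster rates. Our tuning uses $\alpha$ and $\beta$, and we have not tracked the dependence on $\mu$ and $w_\star$.

## References

- Burkholder, D. L. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.
- Castellana, J. V. and Leadbetter, M. R. On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* 21, 1986.
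- Cuny, C. and Lin, M. Limit theorems for Markov chains by the symmetrization method. *J. Math. Anal. Appl.* 434, 2016.
- Dalalyan, A. and Reiß, M. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137, 2007.
- Douglas, R. G. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17, 1966.
- Duan, Y. and Wainwright, M. J. Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
- Garsia, A. M. *Martingale Inequalities*. Benjamin, 1973.
- Jiang, B., Sun, Q. and Fan, J. Bernstein's inequalities for general Markov chains. arXiv:1805.10721, 2018.
- Kachaiev, O., Villa, S. and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026a.
- Kachaiev, O., Brogat-Motte, L., Villa, S. and Rosasco, L. Markov chain convergence in kernel-induced geometry. arXiv:2610.13916, 2026b.
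- Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1995.
- Kipnis, C. and Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.
- Kostic, V. R., Lounici, K., Novelli, P. and Pontil, M. Sharp spectral rates for Koopman operator learning. *NeurIPS*, 2023.
- Kostic, V. R., Lounici, K., Halconruy, H., Devergne, T. and Pontil, M. Learning the infinitesimal generator of stochastic diffusion processes. *NeurIPS*, 2024.
- Kostic, V. R., Lounici, K., Halconruy, H., Devergne, T., Novelli, P. and Pontil, M. Laplace transform based low-complexity learning of continuous Markov semigroups. *ICML*, 2025. arXiv:2410.14477.
- Kostic, V. R., Lounici, K. and Pontil, M. Toeplitz based spectral methods for data-driven dynamical systems. arXiv:2602.09791, 2026.
- Li, Z., Meunier, D., Mollenhauer, M. and Gretton, A. Optimal rates for regularized conditional mean embedding learning. *NeurIPS*, 2022.
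- Lyons, T. J. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- Mou, W. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
- Speakman, J. M. O. Two Markov chains with a common skeleton. *Z. Wahrsch. Verw. Gebiete* 7, 1967.
- Sutton, R. S. Learning to predict by the methods of temporal differences. *Machine Learning* 3, 1988.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wu, L. Forward-backward martingale decomposition and compactness results for additive functionals of stationary ergodic Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 35, 1999.

# Supplementary Material

Appendix A collects the tools. Appendix B proves that the multi-shift equations are stable. Appendix C proves the four theorems. In the proofs, $c$ does not depend on $c_0$ until $c_0$ has been fixed. We use the notation
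$$B=\mu-L,\quad P=A_\Delta,\quad Q=qP=e^{-\Delta B},\quad B_\Delta=\frac{I-Q}{\Delta},\quad R_\Delta=B_\Delta^{-1}=\Delta\sum_{j\ge0}Q^j .$$
Let $m=\lceil1/\Delta\rceil$, so that $1\le m\Delta\le2$. The $b$-th block is $I_b=\{bm,\dots,bm+m-1\}$, and $\mathcal F_i=\sigma(x_0,\dots,x_i)$. We write $\|Z\|_{(p)}=(\mathbb E\|Z\|^p)^{1/p}$, using the Hilbert–Schmidt norm for operators in all martingale and concentration steps. By Markov's inequality, $\|Z\|\le e\|Z\|_{(p)}$ with probability at least $1-\delta/9$.

## A Background

### A.1 Markov semigroups

We use two facts about sectorial generators (Kato, 1995, §VI.1.2 and Theorem IX.1.24). First, for real $f,g\in\operatorname{dom}B$,
$$|\langle Bf,g\rangle|\le(1+\tan\theta)\langle Bf,f\rangle^{1/2}\langle Bg,g\rangle^{1/2}.\tag{2}$$
Second, $e^{-zB}$ is holomorphic and contractive for $|\arg z|<\pi/2-\theta$. Cauchy's estimate then gives $\|B^ke^{-tB}\|\le k!/(t\cos\theta)^k$.

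The first bound in the next lemma is due to Kostic et al. (2025).

**Lemma A.1.** *We have $\|R-\sum_{j\le\ell}w_jA_{j\Delta}\|\le c\Delta+q^\ell/\mu$. The operator $E_\Delta=R+\frac\Delta2I-R_\Delta$ satisfies $\|E_\Delta\|\le c\Delta$ and $\|R_\Delta E_\Delta\|\le c\Delta^2$.*

*Proof.* Apply the trapezoid rule to $e^{-tB}$. The error on $[0,\Delta]$ is at most $2\Delta$. On $[j\Delta,(j+1)\Delta]$ it is at most $\frac{\Delta^3}{12}\sup_{t\ge j\Delta}\|B^2e^{-tB}\|\le c\Delta/j^2$. The tail integral is at most $q^\ell/\mu$. This proves the first bound, and letting $\ell\to\infty$ proves the second.

On $\operatorname{dom}B^2$, integration by parts gives
$$(I-Q)E_\Delta=\int_0^\Delta e^{-sB}ds-\frac\Delta2(I+Q)=-\frac12\int_0^\Delta s(\Delta-s)B^2e^{-sB}ds.$$
Hence $RE_\Delta=-\frac1{2\Delta}\int_0^\Delta s(\Delta-s)R_\Delta Be^{-sB}ds$. Since $\|R_\Delta-R\|\le c\Delta$, we have $\|R_\Delta Be^{-sB}\|\le1+c\Delta/s$. So $\|RE_\Delta\|\le c\Delta^2$. Also $\|(R_\Delta-R)E_\Delta\|\le c\Delta^2$. $\square$

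The next lemma is a maximal inequality of Kipnis–Varadhan (1986) type that is uniform in the time-lag. Its second step is the forward-backward martingale method (Lyons and Zheng, 1988; Wu, 1999; Cuny and Lin, 2016).

**Lemma A.2.** *For real $f\in L^2_\pi$, put $V=\langle f,Rf\rangle+\Delta\|f\|^2$. Then*
$$\mathbb E\max_{k\le m}\Big|\Delta\sum_{i=1}^kf(x_i)\Big|^2\le cV.$$

*Proof. Step 1.* We claim that for real $g\in L^2_\pi$,
$$\langle f,g\rangle^2\le cV\langle g,B_\Delta g\rangle.\tag{3}$$
For any contraction $U$, both $\|g\|^2-\|Ug\|^2$ and $\|g-Ug\|^2$ are at most $2\langle g,g-Ug\rangle$, since they are nonnegative and this is their sum. With $g_t=e^{-tB}g$, we get
$$\int_0^\Delta\langle Bg_t,g_t\rangle dt=\tfrac12(\|g\|^2-\|Qg\|^2)\le\Delta\langle g,B_\Delta g\rangle.$$
So some $t\in[\Delta/2,\Delta]$ has $\langle Bg_t,g_t\rangle\le2\langle g,B_\Delta g\rangle$. Applying (2) to $Rf$ and $g_t$ gives $\langle f,g_t\rangle^2\le c\langle f,Rf\rangle\langle g,B_\Delta g\rangle$.

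The function $F(z)=\Re\langle g-e^{-zB}g,g\rangle$ is nonnegative and harmonic on the sector of holomorphy. Harnack's inequality and scaling give $F(t)\le cF(\Delta)$, with $c$ depending only on $\theta$. Therefore $\|g-g_t\|^2\le2F(t)\le c\Delta\langle g,B_\Delta g\rangle$. Writing $g=g_t+(g-g_t)$ proves (3).

*Step 2.* Let $g$ solve $\big(I-\frac q2(P+P^*)\big)g=\Delta f$. Then $\langle g,B_\Delta g\rangle=\langle f,g\rangle$, so (3) gives $\langle g,B_\Delta g\rangle\le cV$. Put $\eta=\langle g,g-Pg\rangle\ge0$. Since $\Delta\langle g,B_\Delta g\rangle=(1-q)\|g\|^2+q\eta$, we obtain $\|g\|^2\le cV$ and $m\eta\le cV$.

Now $\Delta f=(1-q)g+\frac q2(2I-P-P^*)g$. The first term contributes at most $m^2(1-q)^2\|g\|^2\le cV$. For the second,
$$\begin{aligned}\sum_{i=1}^k(2I-P-P^*)g(x_i)={}&\sum_{i=1}^k[g(x_i)-Pg(x_{i-1})]+\sum_{i=1}^k[g(x_{i-1})-P^*g(x_i)]\\&+(I-P)g(x_k)-(I-P)g(x_0).\end{aligned}$$
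The first sum consists of martingale differences, and the second of martingale differences in reversed time. Each summand and each boundary term has second moment at most $2\eta$. Apply Doob's inequality to the sums, writing the second as $\sum_{i\le m}-\sum_{k<i\le m}$. Bound the squared maximum of the boundary terms by their sum of squares. The total is at most $cm\eta\le cV$. $\square$

### A.2 Operator regression in RKHS

Douglas' lemma (1966) states that $UU^*\preceq c^2WW^*$ implies $U=WG_0$, with $\|G_0\|\le c$ and $\operatorname{Im}G_0\subset(\ker W)^\perp$. So (RC) gives $H_\mu=C^{1+a}G_0$ with $\|G_0\|\le c_G:=c_\alpha/\mu$.

Put $G=C^aG_0$. Then $S^*(RS-SG)=0$. Since $S$ has dense range,
$$RS=SG,\qquad\operatorname{Im}G\subset(\ker S)^\perp .$$
In particular $\sigma_{r+1}(RS)\le c_G\lambda_{r+1}(C)^{\alpha/2}$. For every $g>0$ and $v\in\mathcal H$, functional calculus and $a\le1/2$ give
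$$\begin{gathered}\|C_g^{-1/2}S^*\|\le1,\qquad g\|C_g^{-1/2}G\|\le c_Gg^{\alpha/2},\\ \|C_g^{1/2}v\|\le\|C_g^{-1/2}Cv\|+g\|C_g^{-1/2}v\|.\end{gathered}\tag{4}$$

Let $u(x)=G^*\phi(x)$, so that $\langle u,h\rangle=RSh$ a.e. for each $h\in\mathcal H$. The semigroup contracts $L^\infty_\pi$, and $(P-I)R=\int_0^\Delta A_t(\mu R-I)dt$. By separability of $\mathcal H$, almost everywhere
$$\|u\|\le\sqrt{c_{\mathcal H}}/\mu,\qquad\|Pu-u\|\le2\sqrt{c_{\mathcal H}}\,\Delta.\tag{5}$$
Define the martingale differences $D_k=u(x_k)-Pu(x_{k-1})$. By (5) and telescoping, any sum of at most $m$ consecutive $D_k$ has norm at most a constant $c_1$. Orthogonality then gives
$$\|D_j\|\le c_1,\qquad\mathbb E\Big[\sum_{k=j}^{j+m-1}\|D_k\|^2\Bigm|\mathcal F_{j-1}\Big]\le c_1^2.\tag{6}$$

### A.3 Concentration under a spectral gap

Burkholder's inequality (1988) states that Hilbert-valued martingale differences satisfy $\|\sum d_b\|_{(p)}\le(p-1)\|(\sum\|d_b\|^2)^{1/2}\|_{(p)}$ for $p\ge2$. We combine it with a scalar Chernoff bound in the spirit of Jiang et al. (2018).

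**Lemma A.3.** *Let $T\ge1$ and $k\ge0$. For $0\le b<\lceil n/m\rceil$, let $Z_b$ be a function of the states indexed by $I_b\cup\dots\cup I_{b+k}$, with values in a separable Hilbert space. If $\|Z_b\|\le M$ and $\mathbb E\|Z_b\|^2\le v$, then*
$$\Big\|\frac1T\sum_b(Z_b-\mathbb EZ_b)\Big\|_{(p)}\le c(k+1)\Big(\sqrt{v/\bar T}+M/\bar T\Big).$$

*Proof.* There are at most $2T$ terms. Split them by the residue of $b$ modulo $k+2$, then center and rescale. It suffices to prove
$$\Big\|\sum_{b=1}^NZ_b\Big\|_{(p)}\le cp^{3/2}(\sqrt{Nv}+p)$$
for centered $Z_b$ with $\|Z_b\|\le1$ that depend on successive windows at least $m$ steps apart.

Let $\mathbb E_b$ denote conditioning on the first $b$ windows, and put $\zeta=e^{-w_\star}$. By the Markov property and the gap, $\mathbb E_b$ maps centered functions of window $b+1$ to centered functions of window $b$, with $L^2$ operator norm at most $\zeta$.

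*Step 1: a scalar bound.* Let $g_b\in[0,1]$ be a function of window $b$ with mean at most $\epsilon$. Put $W=\sum_bg_b$, $\nu=N\epsilon$ and $\eta_b=(1-\zeta)g_b$. Define $F_{N+1}=1$ and $F_b=(1+\eta_b)\mathbb E_bF_{b+1}$. The mean $y_b$ and standard deviation $s_b$ of $F_b$ satisfy
$$y_b\le(1+\epsilon)y_{b+1}+\sqrt\epsilon\,s_{b+1},\qquad s_b\le\sqrt\epsilon\,y_{b+1}+(2-\zeta)\zeta\,s_{b+1}.$$
For $\Lambda=(1-\zeta)^{-2}$ we have $1+\Lambda(2-\zeta)\zeta=\Lambda$. So $y_b+\Lambda\sqrt\epsilon\,s_b$ grows by a factor of at most $1+(1+\Lambda)\epsilon$ at each step. Since $1+\eta_b\ge e^{\eta_b/2}$,
$$\mathbb Ee^{(1-\zeta)W/2}\le y_1\le e^{(1+\Lambda)\nu}.$$
We have $x^t\le t^t(e^x-1)$ for $x\ge0$ and $t\ge1$. Use this directly if $\nu\le1$. If $\nu>1$, use it after applying Jensen's inequality to $W/\nu$. In both cases
$$\|W\|_{(t)}\le ct(\nu+\nu^{1/t}).$$

*Step 2.* Set $Z_b=0$ for $b>N$. Then $\sum Z_b=\sum d_b$, with martingale differences
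$$d_b=\sum_{j\ge0}\mathbb E_bZ_{b+j}-\sum_{j\ge1}\mathbb E_{b-1}Z_{b-1+j}.$$
Hence $(\sum\|d_b\|^2)^{1/2}\le2\sum_{j\ge0}W_j^{1/2}$, where $W_j=\sum_b\|\mathbb E_bZ_{b+j}\|^2$. Step 1 applies to $W_j$ with $\nu_j=\zeta^{2j}Nv$ and $t=p/2$. Burkholder's inequality yields
$$\Big\|\sum Z_b\Big\|_{(p)}\le cp^{3/2}\sum_{j\ge0}(\nu_j^{1/2}+\nu_j^{1/p})\le cp^{3/2}(\nu_0^{1/2}+p\nu_0^{1/p}).$$
Finally, $p\nu_0^{1/p}\le2\nu_0^{1/2}+p$ by Young's inequality. $\square$

## B Stability of the multi-shift method

Assume $a>0$. The continuous-time versions of the filters are $\Phi_k^0=\prod_{i\le k}(I+\tau_iB)^{-1}$ and $\Psi_k^0=\Phi^0_{k-1}-\Phi^0_k$.

**Lemma B.1.** *For all $v\in\mathcal H$, with $c$ independent of $K$,*
$$\|C_\gamma^{1/2}v\|\le c\Big(\gamma\|C_\gamma^{-1/2}v\|+\sum_{k=1}^K\|C_{\gamma_k}^{-1/2}S^*\Psi_k^0Sv\|\Big).$$

*Proof.* The operator $G$ is compact. Suppose $Gh=-\tau h$ with $\tau>0$. Then $RSh=-\tau Sh$, so $Sh=0$ because $R$ is accretive. Also $h\in(\ker S)^\perp$, so $h=0$. Thus $\tau+G$ is invertible.

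Define $v_0=v$, $v_k=(\tau_k+G)^{-1}Gv_{k-1}$ and $z_k=v_{k-1}-v_k$. Then $Sz_k=\Psi^0_kSv$ and $\tau_kv_k=Gz_k$. Consequently
$$z_1=v-\tau_1^{-1}Gz_1,\qquad z_k=\tau_k^{-1}G(2z_{k-1}-z_k)\quad(k\ge2).$$

Fix $\epsilon\in(0,1]$ with $c_G\epsilon^a2^{1+1/(2a)}\le1/4$. Put
$$g_k=\epsilon\gamma_k,\qquad N_k=\|C_{g_k}^{1/2}z_k\|,\qquad b_k=\|C_{g_k}^{-1/2}Cz_k\|.$$
By (4), $g_k\tau_k^{-1}\|C_{g_k}^{-1/2}G\|\le c_G\epsilon^ag_k^{1/2}$. Moreover $g_k^{1/2}\|z_k\|\le N_k$ and $g_k^{1/2}\|z_{k-1}\|\le2^{1/(2a)}N_{k-1}$. The last inequality of (4) therefore gives
$$N_1\le b_1+g_1\|C_{g_1}^{-1/2}v\|+\tfrac14N_1,\qquad N_k\le b_k+\tfrac14(N_{k-1}+N_k)\quad(k\ge2).$$
Summing, $\sum N_k\le2\sum b_k+2g_1\|C_{g_1}^{-1/2}v\|$.

Since $\tau_K=1$, we have $Sv=\sum_kSz_k+RSz_K$. So $\|Sv\|\le(1+1/\mu)\sum N_k$. To conclude, use $C_{g_k}^{-1}\preceq\epsilon^{-1}C_{\gamma_k}^{-1}$ and $\|C_\gamma^{1/2}v\|\le\|Sv\|+\gamma\|C_\gamma^{-1/2}v\|$. $\square$

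## C Statistical learning theory

### C.1 Estimator's variance

We work under the hypotheses of Theorem 6.1. Let $\mathcal D(\gamma)$ equal $\gamma^{a-\beta}$, $\ln(e/\gamma)$ or $1$ according as $a<\beta$, $a=\beta$ or $a>\beta$. In all three cases $\mathcal D(\gamma)\ge1\vee\gamma^{a-\beta}$. The definition of $\rho$ and the condition on $\gamma$ give
$$\Delta\vee q^\ell\le\gamma^{\alpha/2},\qquad\mathcal D(\gamma)/\bar T\le c\rho(\bar T)^2\le c\,c_0^{-\alpha}\gamma^\alpha.\tag{7}$$

Let $\xi=C_\gamma^{-1/2}\phi$ be the whitened feature. Let $Y_b$ be the largest norm of $\Delta\sum_i\xi(x_i)$ over the initial segments of $I_b$.

**Lemma C.1.** *We have $Y_b\le c\gamma^{-1/2}$ and $\mathbb EY_b^2\le c\mathcal D(\gamma)$.*

*Proof.* The first bound follows from (BK). For the second, apply Lemma A.2 to each coordinate of $\xi$ in an eigenbasis of $C$, and sum:
$$\mathbb EY_b^2\le c\big[\operatorname{tr}(C_\gamma^{-1}H_\mu)+\Delta\operatorname{tr}(C_\gamma^{-1}C)\big].$$
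Write $\lambda_j=\lambda_j(C)$ and $J=\lceil\gamma^{-\beta}\rceil$. Since $H_\mu=C^{1+a}G_0$, (SD) gives
$$\operatorname{tr}(C_\gamma^{-1}H_\mu)\le c_G\sum_j\frac{\lambda_j^{1+a}}{\lambda_j+\gamma}\le c\sum_{j\le J}j^{-a/\beta}+\frac{c}{\gamma}\sum_{j>J}\lambda_j^{1+a}\le c\mathcal D(\gamma).$$
When $a=0$ and $\beta=1$, we bound the last sum by $\operatorname{tr}C\le c_{\mathcal H}$. The same computation with $0$ in place of $a$ gives $\operatorname{tr}(C_\gamma^{-1}C)\le c\gamma^{-\beta}$. Finally, $\Delta\gamma^{-\beta}\le\gamma^{a-\beta}$ by (7). $\square$

**Proposition C.2.** *We have*
$$\|C_\gamma^{-1/2}(\widehat H-\mathbb E\widehat H)\|_{(p)}+\|C_\gamma^{-1/2}(\widehat C-C)G\|_{(p)}\le c\gamma^{\alpha/2},$$
$$\|C_\gamma^{-1/2}(\widehat C-C)C_\gamma^{-1/2}\|_{(p)}\le c\,c_0^{-1/2}.$$

*Proof.* By (7), $\sqrt{\mathcal D(\gamma)/\bar T}+\gamma^{-1/2}/\bar T\le c\gamma^{\alpha/2}$.

*The term in $\widehat H$.* Put $\widetilde w_j=nw_j/(n-j)$ for $0\le j\le\ell$, and $\widetilde w_j=0$ for all other integers $j$. Then $TC_\gamma^{-1/2}\widehat H=\sum_{k\ge0}\sum_bZ_{b,k}$, where
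$$Z_{b,k}=\sum_{i'\in I_{b+k},\ i'<n}\Big(\Delta\sum_{i\in I_b}\widetilde w_{i'-i}\,\xi(x_i)\Big)\otimes\phi(x_{i'}).$$
The sequence $\widetilde w_j$ is the product of $\Delta q^j$, a monotone factor in $[1,2]$, and a cutoff of total variation $2$. On $j>(k-1)m$, its supremum and total variation are therefore at most $c\Delta e^{-\mu k}$.

Summation by parts in $i$ gives $\|Z_{b,k}\|\le ce^{-\mu k}Y_b$, since there are at most $m$ values of $i'$. Apply Lemmas A.3 and C.1 for each $k$, and sum the convergent series $\sum_k(k+1)e^{-\mu k}$.

*The term in $\widehat CG$.* We have $TC_\gamma^{-1/2}\widehat CG=\sum_bZ_b$, where
$$Z_b=\Delta\sum_{i\in I_b,\ i<n}\xi(x_i)\otimes u(x_i),\qquad\|Z_b\|\le c\gamma^{-1/2}.$$
By Lemmas A.3 and C.1, it suffices to show $\mathbb E\|Z_b\|^2\le c\,\mathbb EY_b^2$. By stationarity, take the index set to be $\{0,\dots,m'-1\}$ with $m'\le m$. The vector $y_k=\Delta\sum_{i<k}\xi(x_i)$ is $\mathcal F_{k-1}$-measurable, and
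$$Z_b=y_{m'}\otimes u(x_{m'-1})-\sum_{k=1}^{m'-1}y_k\otimes(Pu-u)(x_{k-1})-\sum_{k=1}^{m'-1}y_k\otimes D_k.$$
By (5), the first two terms have norm at most $cY_b$. The last is a martingale. Put $M_k=\max_{j\le k}\|y_j\|^2$, with $M_0=0$. This sequence is predictable and nondecreasing, so (6) gives
$$\mathbb E\Big\|\sum_ky_k\otimes D_k\Big\|^2\le\mathbb E\sum_kM_k\|D_k\|^2=\mathbb E\sum_j(M_j-M_{j-1})\sum_{k=j}^{m'-1}\|D_k\|^2\le c_1^2\,\mathbb EY_b^2 .$$

*The covariance.* Apply Lemma A.3 to $\Delta\sum_{i\in I_b,\,i<n}\xi(x_i)\otimes\xi(x_i)$, with $M=c/\gamma$ and $v=c\gamma^{-1-\beta}$. Both are at most $c\gamma^{-\alpha}\mathcal D(\gamma)$, and (7) concludes. $\square$

### C.2 LaRRR operator norm error bounds

*Proof of Theorem 6.1.* With probability at least $1-\delta$, the three bounds of Proposition C.2 hold for the realized norms, up to a factor $e$. For $c_0$ large, this implies $\frac12C_\gamma\preceq\widehat C_\gamma\preceq\frac32C_\gamma$. Write $\eta=\gamma^{\alpha/2}$.

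*Step 1: the ridge estimator.* Let $\widehat G=\widehat C_\gamma^{-1}\widehat H$. Since $H_\mu=CG$,
$$\widehat G-G=\widehat C_\gamma^{-1}\big[(\widehat H-\mathbb E\widehat H)+(\mathbb E\widehat H-H_\mu)-(\widehat C-C)G-\gamma G\big].$$
Here $\mathbb E\widehat H=S^*(\sum_jw_jA_{j\Delta})S$. After multiplication by $C_\gamma^{-1/2}$, each term in the bracket has norm at most $c\eta$, by Proposition C.2, Lemma A.1, (4) and (7). Hence
$$\|C_\gamma^{1/2}(\widehat G-G)\|\le c\eta.\tag{8}$$

*Step 2: singular values.* Let $\widehat Z=\widehat C_\gamma^{1/2}\widehat G=\widehat C_\gamma^{-1/2}\widehat H$. For a unit vector $h$, put $y=\|SGh\|$ and $\widehat y=\|\widehat C_\gamma^{1/2}Gh\|$. By (8), $\big|\|\widehat Zh\|-\widehat y\big|\le c\eta$. By (4) and Proposition C.2,
$$|\widehat y^2-y^2|\le\|C_\gamma^{1/2}Gh\|\,\|C_\gamma^{-1/2}(\widehat C-C+\gamma I)G\|\le c\eta(y+\eta).$$
Treating $y\ge\eta$ and $y<\eta$ separately, we get $|\widehat y-y|\le c\eta$. Thus
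$$\big|\|\widehat Zh\|-\|RSh\|\big|\le c\eta\|h\|\qquad\text{for all }h\in\mathcal H.\tag{9}$$
The min-max principle now gives $|\widehat\sigma_j-\sigma_j(RS)|\le c\eta$ for every $j$.

*Step 3: rank reduction.* We have $\widehat G_r=\widehat G\widehat\Pi_r$, where $\widehat\Pi_r$ is the orthogonal projector onto the leading $r$ right singular vectors of $\widehat Z$. By (9),
$$\|SG(I-\widehat\Pi_r)\|\le\widehat\sigma_{r+1}+c\eta\le\sigma_{r+1}(RS)+c\eta.\tag{10}$$
Finally, $RS-S\widehat G_r=SG(I-\widehat\Pi_r)+S(G-\widehat G)\widehat\Pi_r$. Apply (10) and (8). $\square$

### C.3 Multi-shift error bounds

*Proof of Theorem 6.2.* The choice of $K$ gives $\Delta\le\tau_1$ and $\bar T^{-1/2}\le\gamma\le\tau_1$. Since $\ell\Delta\ge T/3$, we also have $q^\ell\le c/T\le c\tau_1\bar T^{-1/2}$.

The coefficients $(\varphi_{k,j})_{j\ge0}$ of $\Phi_k$ form a probability distribution, namely a convolution of geometric laws. Its last factor shows that $\varphi_{k,j}\le\Delta/\tau_k$. Moreover,
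$$\Psi_k(z)=\tau_k\Delta^{-1}(1-z)\Phi_k(z).\tag{11}$$

*Step 1: fluctuations.* Consider an average over $i<\ell$ of a function of $(x_i,x_{i+j})$ that is bounded by a constant. By Lemma A.3, its deviation from its mean has $\|\cdot\|_{(p)}$-norm at most
$$c(1+j\Delta)\bar T^{-1/2}\le cq^{-j}\bar T^{-1/2}.\tag{12}$$
Write $\Gamma[F]=S^*F(Q)S$. If the coefficients of $F$ have absolute sum at most $2$, then (12) and the bound on $q^\ell$ give
$$\|\widehat\Gamma[F]-\Gamma[F]\|_{(p)}\le c\bar T^{-1/2}.\tag{13}$$
Likewise $\|\widehat C-C\|_{(p)}\le c\bar T^{-1/2}$.

Next we show that composing with $G$ gains a factor $\tau_k$. By (11) and summation by parts,
$$\widehat\Gamma[\Psi_k]G=\tau_k\sum_{j<\ell}\varphi_{k,j}\Theta_j+O(q^\ell),$$
where
$$\Theta_j=\frac{q^j}{\Delta}(\widehat\Gamma_j-q\widehat\Gamma_{j+1})G=\frac{q^j}{\ell\Delta}\sum_{i<\ell}\phi(x_i)\otimes\big[(u-qPu)(x_{i+j})-qD_{i+j+1}\big].$$
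By (5), $\|u-qPu\|\le c\Delta$, so (12) controls the first part of $\Theta_j$. The second part is a martingale.

Let $W$ be a sum of at most $m$ consecutive $\|D_k\|^2$. For an integer $t\ge1$, bound $W^t$ by $t!$ times the sum over ordered indices, and condition successively using (6). This gives $\mathbb EW^t\le t!(2c_1^2)^t$, the energy inequality of Garsia (1973). The martingale spans at most $2T$ such stretches, so Burkholder's inequality gives
$$\Big\|\sum_{i<\ell}\phi(x_i)\otimes D_{i+j+1}\Big\|_{(p)}\le cp\sqrt{pT}.$$
Therefore $\|\Theta_j-\mathbb E\Theta_j\|_{(p)}\le c\bar T^{-1/2}$, and
$$\|(\widehat\Gamma[\Psi_k]-\Gamma[\Psi_k])G\|_{(p)}\le c\tau_k\bar T^{-1/2}.\tag{14}$$

*Step 2: the objective at $G$.* By (11), $\Psi_k(Q)R_\Delta=\tau_k\Phi_k(Q)$. So the population residual is
$$\Gamma[\Psi_k]\big(G+\tfrac\Delta2I\big)-\tau_k\Gamma[\Phi_k]=S^*\Psi_k(Q)E_\Delta S .$$
For $k\ge2$, the operator $\Psi_k(Q)B_\Delta=\Psi_{k-1}(Q)/\tau_{k-1}-\Psi_k(Q)/\tau_k$ has norm at most $6/\tau_k$. Writing $E_\Delta=B_\Delta R_\Delta E_\Delta$ for these $k$, Lemma A.1 gives
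$$\sum_k\|\Psi_k(Q)E_\Delta\|\le c\Delta+c\Delta^2/\tau_1\le c\Delta.$$

Sum (13) and (14) over $k$ with weights $\gamma_k^{-1/2}$, and only then apply Markov's inequality. For $c_0$ large, the following three statements hold together with probability at least $1-\delta$.

- We have $\|\widehat C-C\|\le\gamma/2$, so $\frac12C_g\preceq\widehat C_g\preceq\frac32C_g$ for all $g\ge\gamma$.
- We have $\sum_k\gamma_k^{-1/2}\|\widehat\Gamma[\Psi_k]-\Gamma[\Psi_k]\|\le c(\gamma\bar T)^{-1/2}\le c\gamma^{1/2}/c_0$.
- Using also (4), $\Delta\le\tau_k$ and $\tau_k=\gamma_k^a$,
$$\mathcal J(G)\le c\Big(\gamma^{\alpha/2}+\Delta+\bar T^{-1/2}\sum_k\gamma_k^{a-1/2}\Big).\tag{15}$$

*Step 3: conclusion.* We have $(I+\tau B)^{-1}=I-\tau(\tau+R)^{-1}$, and the same identity holds for $B_\Delta$ and $R_\Delta$. Both $R$ and $R_\Delta$ are accretive, so
$$\|(I+\tau B)^{-1}-(I+\tau B_\Delta)^{-1}\|\le\|R-R_\Delta\|/\tau\le c\Delta/\tau.$$
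Telescoping the products of contractions gives
$$\sum_k\|\Psi_k(Q)-\Psi_k^0\|\le cK\Delta/\tau_1\le c\,c_0^{-1/2}K\gamma^{1/2}\le c\,c_0^{-1/2},$$
where we used $\gamma^{1/2}\le2^{1-K}$.

Let $V=\widehat G_{\rm ms}-G$. The triangle inequality and minimality give
$$\gamma\|\widehat C_\gamma^{-1/2}V\|+\sum_k\|\widehat C_{\gamma_k}^{-1/2}\widehat\Gamma[\Psi_k]V\|\le2\mathcal J(G).$$
Apply Lemma B.1 to $Vh$ for unit vectors $h$. Replace $S^*\Psi_k^0S$ first by $\Gamma[\Psi_k]$ and then by $\widehat\Gamma[\Psi_k]$. Both $\|SV\|$ and $\gamma^{1/2}\|V\|$ are at most $\|C_\gamma^{1/2}V\|$, so
$$\|C_\gamma^{1/2}V\|\le c\mathcal J(G)+c\,c_0^{-1/2}\|C_\gamma^{1/2}V\|.$$
Fix $c_0$ large enough to absorb the last term. Then $\mathcal E(\widehat G_{\rm ms})=\|SV\|\le c\mathcal J(G)$.

Maximality of $K$ gives $\gamma\le c(\Delta^{2/\alpha}+\bar T^{-1/2})$. The sum in (15) is at most $c\gamma^{a-1/2}$ if $\alpha<2$, and it equals $K\le c\ln\bar T$ if $\alpha=2$. Since $\bar T^{-1/2}\le\gamma$, the theorem follows. $\square$

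### C.4 Lower bounds

*Proof of Theorem 6.3.* Let $\mathcal X=\{0,1,2,\dots\}\times\{\pm1\}$. Call $(0,\pm1)$ the *wells*, and call the other points $z=(j,s)$ *transition states*. Let $\chi(j,s)=s\mathbf 1\{j=0\}$, and take the kernel
$$k(x,x')=1+\chi(x)\chi(x')+\sum_z\mathbf 1_z(x)\mathbf 1_z(x').$$
Then $k(x,x)=2$, and the functions $1,\chi,(\mathbf 1_z)_z$ form an orthonormal basis of $\mathcal H$. We write $h=\bar h+\tilde h\chi+\sum_zh_z\mathbf 1_z$. All laws $\pi$ below have finite support, so (BK) holds. It suffices to prove the two terms of the bound separately.

**The time-lag term.** We use aliasing on a three-cycle, an idea that goes back to Speakman (1967). Let $\pi$ be uniform on the wells and one transition state. Then $C$ is a fixed operator of rank three. Since $H_\mu H_\mu^*\preceq\mu^{-2}\|C\|C$, (RC) and (SD) hold with fixed constants for every generator.

Let $U$ be the cyclic shift and $\Pi$ the projector onto constants. Let $\varpi$ be the least positive number with $e^{i\varpi\Delta}=-1$. Put $\kappa=w_\star+\varpi\max(\sqrt3,\cot\theta)$ and
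$$L_\pm=\kappa(\Pi-I)\pm\varpi(U-U^{-1})/\sqrt3 .$$
These are normal Markov generators with spectrum $\{0,-\kappa+i\varpi,-\kappa-i\varpi\}$, so they satisfy (SG). Since $e^{\Delta L_+}=e^{\Delta L_-}$, the data have the same law under both. However, their resolvents satisfy
$$\|(R_+-R_-)\chi\|_{L^2_\pi}=\frac{2\varpi\|\chi\|_{L^2_\pi}}{(\mu+\kappa)^2+\varpi^2}\ge c\Delta.$$
Under one of the two processes, any estimator errs by at least half this amount with probability at least $1/2$.

For $\theta=0$, use $\kappa(\Pi-I)$ and $2\kappa(\Pi-I)$ with $\kappa=w_\star+\ln(4n)/\Delta$. Each data law is within total variation $ne^{-\kappa\Delta}\le1/4$ of $\pi^{\otimes n}$. The resolvents differ on $\chi$ by at least $c\Delta/\ln n$. The same argument gives probability at least $1/4$.

**The statistical term.** Suppose that $p_1,\dots,p_N>0$ satisfy $p_j\le j^{-1/\beta}$ and
$$\sum p_j\le\tfrac12,\qquad\sum p_j^{1-a}\le1,\qquad N\sum p_j^2\le1,\qquad\sum p_j^{-1-a}\le T.\tag{16}$$
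We prove the lower bound $c\,(\sum_{j=1}^Np_j^a/T)^{1/2}$ and then choose the $p_j$.

*Step 1: the processes.* Put $p_0=1-\sum_{j\ge1}p_j$ and $\pi(j,s)=p_j/2$ for $0\le j\le N$. For $j\ge1$, set
$$\kappa_j=p_j^{-a}\ge1,\qquad\epsilon_j^2=\frac1{32Tp_j\kappa_j}.$$
By (16), $\sum_jp_j^{-2a}\epsilon_j^2\le1/32$. In particular $\epsilon_j\le1/2$.

For $\omega\in\{\pm1\}^N$, let $L^0_\omega$ be the reversible generator whose only jumps join a well to a transition state. Its stationary flux between $(0,y)$ and $(j,s)$ is, in each direction,
$$p_j\kappa_j(1+ys\,\omega_j\epsilon_j)/4 .$$
Set $L_\omega=L_\omega^0+w_\star(\Pi-I)$. This generator is self-adjoint and satisfies (SG). With $\mu'=\mu+w_\star$, its resolvent is
$$R_\omega=(\mu'-L^0_\omega)^{-1}+\frac{w_\star}{\mu\mu'}\Pi.$$
The dynamics is invariant under the reflection $(j,s)\mapsto(j,-s)$.

*Step 2: (SD) and (RC).* We have $\|Sh\|^2=p_0(\bar h^2+\tilde h^2)+\sum_z\pi_z(\bar h+h_z)^2$. Let $\Lambda$ be the diagonal operator with entries $1,1,(\pi_z)_z$. Since $p_0\ge1/2$, we get $\Lambda/4\preceq C\preceq2\Lambda$. This proves (SD).

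Let $\|h\|_{\mathcal H}=1$ and $v=(\mu'-L^0_\omega)^{-1}h$, so that $\|v\|_\infty\le\sqrt2/\mu'$. The resolvent equation at $z=(j,s)$ reads
$$v_z=\frac{h_z+(\bar h-\mu'\bar v)+\kappa_js\,\omega_j\epsilon_j\tilde v}{\mu'+\kappa_j}.\tag{17}$$
Start the $L^0_\omega$ chain uniformly on the wells, and let $\nu$ be its law at an independent exponential time of rate $\mu'$. Then $\mu'\bar v=\int h\,d\nu$. The initial law is at most $2\pi$, so $\nu\le2\pi$. By the reflection symmetry, $\int\chi\,d\nu=0$. Hence
$$|\mu'\bar v-\bar h|\le2\sum_z\pi_z|h_z|\le2N^{-1/2},$$
by Cauchy–Schwarz and (16). Inserting this in (17) gives
$$p_j^{-a}|v_z|\le|h_z|+2N^{-1/2}+c\,p_j^{-a}\epsilon_j .$$
So $\sum_z\pi_z^{-2a}v_z^2\le c$, the sum running over the support of $\pi$.

The term in $\Pi$ changes only the constant coordinate, by a bounded amount. Thus $R_\omega S=S\Lambda^aG_1$ for an operator $G_1$ with $\|G_1\|\le c$. The map $t\mapsto t^{2a}$ is operator monotone, since $2a\le1$. Therefore
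$$H_\mu H_\mu^*\preceq c\,C\Lambda^{2a}C\preceq c\,C^{2+2a}=c\,C^{1+\alpha},$$
which is (RC).

*Step 3: separation.* Take $h=\chi$. Then $v=R_\omega\chi$, and $\bar v=0$ by symmetry. By Cauchy–Schwarz in $L^2_\pi$,
$$p_0^2\le\langle\chi,v\rangle\langle\chi,(\mu'-L_\omega^0)\chi\rangle=p_0\tilde v\Big(\mu'p_0+\sum_{j\ge1}p_j\kappa_j\Big).$$
So $\tilde v\ge1/(\mu'+2)$. By (17), $\omega_j\,v(j,1)\ge c\epsilon_j$. Let $\widehat\omega_j$ be the sign of $(\widehat G\chi)(j,1)$, with ties broken arbitrarily. Then
$$\mathcal E(\widehat G)^2\ge c\sum_{j\ge1}p_j\epsilon_j^2\,\mathbf 1\{\widehat\omega_j\ne\omega_j\},\qquad p_j\epsilon_j^2=\frac{p_j^a}{32T}.$$

*Step 4: testing.* We follow Assouad's method (Tsybakov, 2009, Chapter 2). Consider two stationary chains with the same law $\pi$ and with fluxes $F,F'$. The Kullback–Leibler divergence of their paths on $[0,T]$ is
$$T\sum\big[F\ln(F/F')-F+F'\big]\le T\sum(F-F')^2/F',$$
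with sums over directed edges. Flipping $\omega_j$ changes eight fluxes, and the divergence is at most $16Tp_j\kappa_j\epsilon_j^2=1/2$. By Pinsker's inequality, the two data laws are within total variation $1/2$.

For uniformly random $\omega$, each sign is therefore wrong with probability at least $1/4$. The weighted fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/7$. Hence, for some $\omega$, we have $\mathcal E(\widehat G)^2\ge c\sum_{j\ge1}p_j^a/T$ with probability at least $1/7$.

*Step 5: choice of masses.* Let $\beta'=\min(\beta,1-a)$. In the first two cases below, take $N=\lfloor c'T^{\beta'/(1+a+\beta')}\rfloor$ with a small constant $c'>0$.

- If $a<\beta'$, take $p_j=\frac12N^{-1/\beta'}$. Then (16) holds, using $\beta'\le1-a$. We get $\sum p_j^a/T\asymp T^{-\alpha/(1+a+\beta')}=\rho_\star(T)^2$.
- If $a=\beta<1/2$, take $p_j=\frac12(j+\sqrt N)^{-1/\beta}$. The first three expressions in (16) tend to $0$ as $N\to\infty$, and the fourth condition holds by the choice of $N$. We get $\sum p_j^a/T\asymp\ln T/T$.
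- In the remaining cases $\rho_\star(T)=T^{-1/2}$. Take $N=1$ and $p_1=1/2$. $\square$

### C.5 LaRRR spectral bounds

*Proof of Theorem 6.4.* Work on the event of Appendix C.2, and complexify all spaces. By (8), $\|\widehat G-G\|\le c\gamma^a\le ce_r^{1-1/\alpha}$. Hölder's inequality gives $\|C^ay\|\le\|C^{\alpha/2}y\|^{1-1/\alpha}\|y\|^{1/\alpha}$. Together with (10), this yields $\|G(I-\widehat\Pi_r)\|\le ce_r^{1-1/\alpha}$. Hence
$$\|\widehat G_r-G\|_{\mathcal H\to\mathcal H}\le ce_r^{1-1/\alpha}.\tag{18}$$

The number $\nu=1/(\mu-\lambda)$ is an isolated, algebraically simple eigenvalue of $R$. Choose $g$ with $R^*g=\bar\nu g$ and $\langle f,g\rangle=1$. Then $S^*g\ne0$ and $G^*S^*g=\bar\nu S^*g$. So $\nu$ is an eigenvalue of the compact operator $G$. Its generalized eigenspace lies in $\operatorname{Im}G\subset(\ker S)^\perp$, and $S$ maps it injectively into that of $R$. It is therefore spanned by one vector $h$ with $Sh=f$.

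Take a closed disc around $\nu$ that contains neither $0$ nor any other spectral point of $G$. Riesz projectors are continuous in operator norm. So for $e_0$ small, (18) shows that $\widehat G_r$ has exactly one eigenvalue $\widehat\nu$ in the disc, with an eigenvector close to $h$. Scale this eigenvector so that $\langle S\widehat h,g\rangle=1$. For $e_0$ small, $\|\widehat h\|\le2\|h\|$.

Now $(R-\widehat\nu)S\widehat h=(RS-S\widehat G_r)\widehat h$ has norm $O(e_r)$. Pairing with $g$ gives $|\nu-\widehat\nu|=O(e_r)$, and hence the eigenvalue bound. It follows that $(R-\nu)(S\widehat h-f)=O(e_r)$. Finally, $S\widehat h-f$ lies in $g^\perp$, where $R-\nu$ has a bounded inverse. This gives the eigenfunction bound. $\square$
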